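\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Tolerance Intervals and Stratified Sampling in Probabilistic Robust Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The range of an uncertain quantity is often estimated by the interval that remains when the $a$ smallest and the $b$ largest of $N$ sampled values are discarded. Wilks' formula gives the $N$ for which this interval covers a fraction $1-\eps$ of the distribution with confidence $1-\delta$. We ask whether that sample size can be trusted when the samples are stratified or, more generally, independent with the correct average distribution. For $\eps<1/2$, we show that every such design other than i.i.d.\ sampling violates the formula for some quantity. We then study the worst case for fixed $a$ and $b$, as $\eps\to0$ and $N\eps\to\infty$. For the full range, the worst failure probability exceeds Wilks' value by the factor $1+(1+o(1))\big(\eps/2+\frac43(N\eps)^{-4}\big)$. If at least two values are discarded at each end, one additional sample suffices for every design, provided that $\eps$ and $\delta$ are small enough. Otherwise no bounded number of additional samples suffices as $\eps\to0$. For the full range, the number needed is $(\frac43+o(1))/(\eps\ln^4(1/\delta))+O(1)$ as $\eps,\delta\to0$. The distribution of the quantity need not be continuous.
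\end{abstract}

\section{Introduction}

Worst-case robustness analysis is often intractable, and a standard alternative is to evaluate the system at randomly drawn values of its uncertain parameters. Khargonekar and Tikku \cite{KT} and Tempo, Bai and Dabbene \cite{TBD} found how many samples suffice to estimate an upper bound of an uncertain quantity. Chen and Zhou \cite{CZ} used order statistics to decide when this number is minimal. They also obtained the minimum sample size for the range of the quantity from the tolerance intervals of Wilks \cite{Wilks}. The same formulas are used in nuclear safety analysis \cite{Porter}.

Wilks assumed a continuous distribution and i.i.d.\ samples. Continuity can be dropped at no cost; see Scheff\'e and Tukey \cite{ST} and the distribution inequality of \cite{CZ}. Identical distribution is lost as soon as the samples are stratified, and there is good reason to expect that this also costs nothing. A theorem of Hoeffding \cite{Hoeffding} confirms it for one-sided limits. Further comparisons in which the i.i.d.\ sample is the least favourable one are due to Sen \cite{Sen} for single order statistics and to Bretagnolle \cite{Bretagnolle} for the Kolmogorov--Smirnov statistic. Recently, Einmahl and He \cite{EH} used heterogeneity to shorten confidence intervals for quantiles. Paul and Kuchibhotla \cite{PK} bounded the probability that one further variable falls between two order statistics of a heterogeneous sample. That probability is the mean coverage of the interval, whereas a tolerance statement concerns the lower tail of the coverage.

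The minimum sample size for a two-sided tolerance interval under stratified sampling does not appear to have been investigated, and it is our subject. It turns out that Hoeffding's comparison fails here, but only narrowly, and that the price depends on whether two extreme values are discarded at each end.

The problem is stated in Section 2. Section 3 shows that Wilks' formula fails for every design that is not i.i.d. Section 4 gives the asymptotic size of the worst failure, and Section 5 converts it into sample sizes.

\section{Problem Formulation and Motivations}

Let the uncertain parameter $q$ have a distribution $P$ with a density on a compact set $\mathcal Q$. Let $u(q)$ be a real measurable quantity with distribution function $F_u$. A \emph{design} of size $N$ consists of independent samples $q^1,\dots,q^N$ whose distributions satisfy
\[
\frac1N(P_1+\dots+P_N)=P .
\]
Write $\hat u_1\le\dots\le\hat u_N$ for the ordered values $u(q^j)$. Throughout, $a,b\ge0$ are integers, $r=a+b+1$, $N\ge r+1$ and $0<\eps<1/2$. The \emph{risk} of the interval $[\hat u_{a+1},\hat u_{N-b}]$ is
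\[
p=\Pr\Big\{P\{q:\hat u_{a+1}\le u(q)\le\hat u_{N-b}\}<1-\eps\Big\}.
\]
For i.i.d.\ samples and continuous $F_u$, it is given by Wilks' formula
\begin{equation}\label{wilks}
p_0(N)=\sum_{k=0}^{r}\binom Nk\eps^k(1-\eps)^{N-k}.
\end{equation}
Let $p_*(N)$ be the supremum of $p$ over all designs of size $N$ and all $u$. For $\delta\in(0,1)$, let $N_0$ and $N_*$ be the least $N$ with $p_0(N)\le\delta$ and with $p_*(N)\le\delta$, respectively. Clearly $N_*\ge N_0$. We consider three questions.
\begin{itemize}
\item Which designs satisfy $p\le p_0(N)$ for every $u$?
\item How large is $p_*(N)/p_0(N)$?
\item How large is $N_*-N_0$?
\end{itemize}

\subsection{Stratified Robustness Analysis}

In robustness analysis, $u(q)$ may be an $H_\infty$ norm or the largest real part of a closed-loop pole. The analyst generates the samples and is free to spread them evenly. Stratified sampling partitions $\mathcal Q$ into sets $\mathcal Q_k$ and draws $NP(\mathcal Q_k)$ samples from $P(\cdot\mid\mathcal Q_k)$. This is a design in our sense. We call it \emph{fully stratified} if each stratum receives one sample.

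For an upper limit alone, nothing is lost. Hoeffding \cite[Theorem 4]{Hoeffding} proved that, in $N$ independent trials with average success probability $\eps$, the probability of at most $b$ successes does not exceed its binomial value if $b\le N\eps-1$. Counting the samples in the upper $\eps$-tail of $u$ shows that $\hat u_{N-b}$ then keeps its i.i.d.\ confidence under every design.

\subsection{Two-Sided Limits}

An interval can fail through any division of the mass $\eps$ between the two tails. Its risk is therefore not a statement about the number of samples in one fixed set. One can apply Hoeffding's theorem to each tail with $\eps/2$ in place of $\eps$, but for small $\eps$ and $\delta$ this roughly doubles the sample size. We shall see that the true correction is far smaller, although it is not zero.

\section{Risk Formula and Failure of Wilks' Bound}

Call independent random variables $U_1,\dots,U_N$ a \emph{balanced family} if the average of their distributions is uniform on $[0,1]$. Their order statistics are denoted by $\hat U_i$.

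\begin{lemma}\label{reduction}
The number $p_*(N)$ is the supremum of $\Pr\{\hat U_{N-b}-\hat U_{a+1}<1-\eps\}$ over balanced families. It is also the supremum of $p$ over $u$ for any one fully stratified design.
\end{lemma}

\begin{proof}
Given the samples, choose $U_j$ uniformly between $F_u(u(q^j)-)$ and $F_u(u(q^j))$, independently for different $j$. This randomized probability integral transformation carries $P$ to the uniform distribution \cite{Ruschendorf}, so the family is balanced. Since $F_u(\hat u_i-)\le\hat U_i\le F_u(\hat u_i)$, the coverage is at least $\hat U_{N-b}-\hat U_{a+1}$.

Conversely, take a balanced family and a fully stratified design. Each $P_j$ is nonatomic, so $u$ can be defined on the $j$th stratum to have the distribution of $U_j$. Then $F_u$ is uniform and the two probabilities agree.
\end{proof}

From now on, $p$ also denotes the probability in Lemma \ref{reduction}. Put
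\[
\eta=\frac{\eps}{1-\eps},\qquad \lambda=N\eta,\qquad z(s)=\frac{\eps s}{\lambda}.
\]
As $s$ runs over $[0,\lambda]$, the window $(z(s),\,z(s)+1-\eps]$ slides across $[0,1]$. Let $X(s)$ and $Y(s)$ count the samples to its left and to its right. Define
\[
L_j(s)=\frac{\Pr\{U_j\le z(s)\}}{1-\eps},\qquad
R_j(s)=\frac{\Pr\{U_j>z(s)+1-\eps\}}{1-\eps},\qquad
x_j=L_j+R_j-\eta .
\]
The $L_j$ are nondecreasing, the $R_j$ are nonincreasing, and
\begin{equation}\label{sums}
\sum_jL_j(s)=s,\qquad \sum_jR_j(s)=\lambda-s .
\end{equation}
In particular, these functions are Lipschitz. The variable $U_j$ lies in the window with probability $(1-\eps)(1-x_j)$, and
\[
-\eta\le x_j\le1,\qquad \sum_jx_j=0 .
\]
Conversely, nonnegative functions with this monotonicity, satisfying \eqref{sums} and $L_j(\lambda)+R_j(0)\le1$, define a balanced family: spread the remaining mass of each $U_j$ uniformly on $[\eps,1-\eps]$. By \emph{reflection} we mean $U_j\mapsto1-U_j$. It exchanges $s$ with $\lambda-s$, $L$ with $R$, and $a$ with $b$.

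\begin{lemma}\label{formula}
Let $\Pr_{-i}$ refer to the sample with $U_i$ removed. For $0<h\le\lambda$,
\begin{align*}
p=\Pr\{X(h)\le a,\ Y(h)\le b\}
&+(1-\eps)\sum_i\int_0^h\Pr\nolimits_{-i}\{X(s)=a,\ Y(s)\le b\}\,L_i'(s)\,ds\\
&+(1-\eps)\sum_i\int_h^\lambda\Pr\nolimits_{-i}\{X(s)\le a,\ Y(s)=b\}\,|R_i'(s)|\,ds .
\end{align*}
\end{lemma}

\begin{proof}
Define $\sigma\ge0$ and $\tau\le\lambda$ by $\hat U_{a+1}=z(\sigma)$ and $\hat U_{N-b}=z(\tau)+1-\eps$. Failure means $\tau<\sigma$. It splits into the disjoint cases $\tau<h<\sigma$, $\tau<\sigma\le h$ and $h\le\tau<\sigma$. The first case gives the first term. In the second, condition on the index and the value of $\hat U_{a+1}$. In the third, do the same for $\hat U_{N-b}$. Ties have probability zero.
\end{proof}

\begin{theorem}\label{failure}
If the distributions $P_1,\dots,P_N$ of a design are not all equal, then $p>p_0(N)$ for some bounded $u$ with continuous $F_u$.
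\end{theorem}

\begin{proof}
Choose a set $\mathcal A$ for which the numbers $\nu_j=P_j(\mathcal A)-P(\mathcal A)$ are not all zero. Their sum is zero. By Lyapunov's convexity theorem \cite{Lyapunov}, any measurable set can be halved simultaneously for finitely many nonatomic finite measures. Repeated halving gives a function $\xi(q)$ that is uniform on $[0,1]$ under each of the conditional distributions $P_j(\cdot\mid\mathcal A)$ and $P_j(\cdot\mid\mathcal A^c)$ that is defined.

Let $\psi$ be a function on $[0,1]$ with $|\psi|\le1$ and $\int\psi=0$. Applying quantile functions to $\xi$, give $u$ the density $1+P(\mathcal A^c)\psi$ on $\mathcal A$ and the density $1-P(\mathcal A)\psi$ on $\mathcal A^c$. Then $U_j=u(q^j)$ has density $1+\nu_j\psi$, and $F_u$ is uniform.

Take a smooth $\chi\not\equiv0$ with compact support in $(0,\lambda)$ and $|\chi|\le1/(2N)$. For large $\omega$, we can choose $\psi$ so that
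\[
L_j=\frac sN+\nu_jy_1,\quad R_j=\frac{\lambda-s}N+\nu_jy_2,\qquad
y_1=\frac{\chi(s)\sin\omega s}{\omega},\quad y_2=\frac{\chi(s)\cos\omega s}{\omega}.
\]
Apply Lemma \ref{formula} with $h=\lambda$. The first term has its i.i.d.\ value. The probability in the integral is a symmetric polynomial in the pairs $(L_j,R_j)$, $j\ne i$. Denote its derivatives in $L_j$ and $R_j$ at the i.i.d.\ point by $-c_1(s)$ and $-c_2(s)$. Then $c_2(s)/(1-\eps)$ is the probability that $N-2$ i.i.d.\ samples give $X(s)=a$ and $Y(s)=b$. Hence $c_2>0$ on $(0,\lambda)$.

Since $\sum_{j\ne i}\nu_j=-\nu_i$, the polynomial differs from its i.i.d.\ value by $\nu_i(c_1y_1+c_2y_2)+O(\omega^{-2})$. Multiplying by $L_i'=1/N+\nu_iy_1'$ and summing over $i$ gives
\[
p-p_0(N)=(1-\eps)\sum_i\nu_i^2\int_0^\lambda y_1'(c_1y_1+c_2y_2)\,ds+O(\omega^{-2}).
\]
Integration by parts shows that $\int c_1y_1y_1'=O(\omega^{-2})$, while $\omega\int c_2y_1'y_2\to\frac12\int c_2\chi^2>0$. The difference is therefore positive for large $\omega$.
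\end{proof}

\begin{remark}\label{example}
Familiar sample sizes are affected. Let $a=b=0$. Cut each of $[0,\eps]$ and $[1-\eps,1]$ into $N$ equal pieces, numbered from left to right. Let $U_j$ be uniform on lower piece $j$ with probability $\eps$, on upper piece $j+1$ (mod $N$) with probability $\eps$, and on $[\eps,1-\eps]$ otherwise.

Failure with the minimum in lower piece $j$ has probability $\eps(1-\frac32\eps)(1-\eps)^{N-3}$ for $1<j<N$. The two end pieces together contribute $2\eps(1-\eps)^{N-1}$, and a minimum above $\eps$ contributes $(1-\eps)^N$. Thus
\[
p=p_0(N)+(N-2)\,\eps^2\left(\tfrac12-\eps\right)(1-\eps)^{N-3}.
\]
For $\eps=\delta=0.05$, the customary size $N_0=93$ has $p_0\approx0.04998$ but $p\approx0.05099$. For $\eps=\delta=0.005$, the i.i.d.\ size $1483$ given in \cite{CZ} has $p_0\approx0.004996$ but $p\approx0.005007$.
\end{remark}

\begin{remark}
Roughness of $u$ is not essential. Suppose that $F_u$ is continuous and that polynomials $u_n$ converge to $u$ almost everywhere. Then the coverages converge almost surely, and Fatou's lemma gives $\liminf p(u_n)\ge p(u)$. So in Lemma \ref{reduction} and Theorem \ref{failure}, the quantity may be taken to be the pole of a first-order system that depends polynomially on $q$.
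\end{remark}

\section{Stratification and Confidence Tradeoff}

In this section $a$ and $b$ are fixed, $\eps\to0$ and $N\eps\to\infty$, with no relation between the two rates. Thus $\eta\to0$ and $\lambda\to\infty$, and we may assume $\eta\le1/2$. All estimates are uniform over balanced families. The letter $C$ denotes positive constants that depend only on $a$ and $b$. Norms and inner products are Euclidean, taken over the sample index.

We first normalize Lemma \ref{formula}, with $h\in[\lambda/3,2\lambda/3]$. For almost every $s\in(0,h)$ and for $0\le k\le b$, draw a list $S$ of independent random indices: one with probabilities $L_j'(s)$, then $a$ with probabilities $L_j(s)/s$, and $k$ with probabilities $R_j(s)/(\lambda-s)$. Put
\[
Z_k(s)=\mathbb E\Big[\one\{S\text{ has no repetition}\}\prod_{j\notin S}(1-x_j(s))\Big].
\]
Summing over the samples that lie outside the window gives
\[
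(1-\eps)\sum_iL_i'\Pr\nolimits_{-i}\{X=a,\ Y=k\}=(1-\eps)^N\frac{s^a(\lambda-s)^k}{a!\,k!}Z_k(s).
\]
Likewise, $\Pr\{X(h)=i,Y(h)=k\}=(1-\eps)^N\frac{h^i(\lambda-h)^k}{i!\,k!}Z_{ik}$. Here $Z_{ik}$ is defined at $s=h$, without the first index and with $i$ in place of $a$. The last term of Lemma \ref{formula} is treated by reflection.

If every $Z$ is replaced by $1$, the resulting expression for $(1-\eps)^{-N}p$ has zero derivative in $h$. At $h=\lambda$, the beta integral evaluates it as $\sum_{k\le r}\lambda^k/k!$. Consequently
\begin{equation}\label{excess}
\cE:=\frac{r!}{\lambda^r}\Big(\frac{p}{(1-\eps)^N}-\sum_{k\le r}\frac{\lambda^k}{k!}\Big)=\cE_L+\cE_R+\cE_M,
\end{equation}
where
\[
\cE_L=\sum_{k\le b}\int_0^hw_k\,(Z_k-1)\,ds,\qquad w_k(s)=\frac{r!\,s^a(\lambda-s)^k}{a!\,k!\,\lambda^r}.
\]
The term $\cE_R$ is the reflection of $\cE_L$. The term $\cE_M$ is a combination of the $Z_{ik}-1$, for $i\le a$ and $k\le b$, with nonnegative coefficients of size $O(1/\lambda)$. The weight $w:=w_b$ is a unimodal probability density on $[0,\lambda]$, and $w_k\le Cw/\lambda$ on $[0,h]$ for $k<b$. Since $\binom Nk\eta^k=(1+O(\eta/\lambda))\lambda^k/k!$ for $k\le r$, we have
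\begin{equation}\label{ratio}
p/p_0(N)=1+(1+o(1))\cE+o(\eta).
\end{equation}

The proof weighs a loss against a gain. Imbalance among the $x_j$ makes it less likely that all samples lie in the window. On the other hand, the sample at the endpoint is exempt from this requirement, which raises the risk if its own $x_j$ is large. To measure the loss, put
\[
V=\|x\|^2,\qquad K=4\ln(2\cdot5^r),\qquad \bar V=\min(V,K),\qquad G=\{s:V(s)\le K\},
\]
\[
\phi(y)=\min\{1-e^{-(1-\eta)y/2},\,1/2\}.
\]
Then $G$ is closed, $\bar V\le C\phi(V)$, and $\phi(y)=(1+o(1))y/2$ when $y=o(1)$. To measure the gain, put $g(x)=x_++3x_+^2$ and
\[
\gamma=\sum_jL_j'g(x_j),\qquad \alpha=\frac1s\sum_jL_jg(x_j),\qquad \beta=\frac1{\lambda-s}\sum_jR_jg(x_j).
\]
All three are at most $4$, because $g(x_j)\le4(x_j)_+\le4$. Finally, let
\[
\tilde L_j=(L_j-\eta)_+,\qquad \tilde R_j=(R_j-\eta)_+,\qquad A=\|\tilde L\|^2,\qquad B=\|\tilde R\|^2 .
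\]
The function $A$ is nondecreasing, $B$ is nonincreasing, and $A+B\le V$.

\begin{lemma}\label{pointwise}
For almost every $s\in(0,h)$,
\begin{equation}\label{Zupper}
Z_k-1\le-\phi(V)+\one_G\,(\gamma+Ca\alpha+C\beta).
\end{equation}
The same bound without $\gamma$ holds for $Z_{ik}$ at $s=h$. Moreover, for $0<s\le h$,
\begin{equation}\label{norms}
\|L\|\le\sqrt{\eta s}+\sqrt A,\qquad \|R\|\le\sqrt{\eta\lambda}+\sqrt B,\qquad \alpha\le4\|L\|\sqrt V/s,
\end{equation}
\begin{equation}\label{alphabeta}
\beta\le C\lambda^{-1/2}(\eta+V),\qquad \alpha\le Cs^{-1/2}(\eta+V)\ \text{ if }s\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
For $-\eta\le x\le1$, we have $1-x\le e^{-x-(1-\eta)x^2/2}$ and $e^{x+(1-\eta)x^2/2}\le1+g(x)$. Since $\sum_jx_j=0$, a list without repetition satisfies
\[
\prod_{j\notin S}(1-x_j)\le e^{-(1-\eta)V/2}\prod_{j\in S}(1+g(x_j)).
\]
Independence of the indices gives $Z_k\le e^{-(1-\eta)V/2}(1+\gamma)(1+\alpha)^a(1+\beta)^b$. Outside $G$, this is at most $5^re^{-K/4}=1/2$. On $G$, it is at most $e^{-(1-\eta)V/2}+\gamma+Ca\alpha+C\beta$. This proves \eqref{Zupper}, and the argument for $Z_{ik}$ is the same.

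If $0\le y_j\le\eta+v_j$ and $\sum_jy_j=t$, then $\|y\|^2\le\eta t+\|y\|\|v\|$, and hence
\begin{equation}\label{star}
\|y\|\le\sqrt{\eta t}+\|v\| .
\end{equation}
This bounds $\|L\|$ and $\|R\|$. The bounds on $\alpha$ and $\beta$ follow by the Cauchy--Schwarz inequality.
\end{proof}

The gain $\gamma$ is of first order in $x$, so it cannot be absorbed into the loss point by point. However, its integral over an interval is controlled by the imbalance at the two endpoints alone. This is the key step.

\begin{lemma}\label{gain}
Let $\Gamma[t,t']=\int_t^{t'}\one_G\gamma\,ds$. For $0\le t\le t'\le\lambda$ and $0<\kappa<1$,
\begin{align}
\Gamma[t,t']&\le\left(\tfrac12+\kappa+8\eta\right)\eta\,(t'-t)+\frac C\kappa\big(\bar V(t)+\bar V(t')\big),\label{gain1}\\
\Gamma[t,t']&\le4\|L(t')\|\Big(\sqrt{\bar V(t)}+\|L(t')\|\Big).\label{gain2}
\end{align}
\end{lemma}

\begin{proof}
There is nothing to prove if $[t,t']$ misses $G$. Otherwise, move $t$ and $t'$ to the first and last points of $G\cap[t,t']$. This preserves $\Gamma$ and does not increase the right-hand sides. So assume $t,t'\in G$.

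Put $y_j=x_j(t)_+$ and $d_j=L_j(t')-L_j(t)$. Since $R_j$ is nonincreasing, $x_j(s)\le y_j+L_j(s)-L_j(t)$ for $s\ge t$. Therefore
\[
\sum_j\int_t^{t'}(x_j)_+\,dL_j\le\langle y,d\rangle+\tfrac12\|d\|^2,\qquad
3\sum_j\int_t^{t'}(x_j)_+^2\,dL_j\le\sum_j(6y_j^2d_j+2d_j^3).
\]
The first inequality and $g(x_j)\le4(x_j)_+$ give \eqref{gain2}.

Next, $d_j\le\eta+x_j(t')_+\le2$ and $\sum_jd_j=t'-t$. By \eqref{star},
\[
\langle y,d\rangle+\tfrac12\|d\|^2\le\tfrac12\Big(\sqrt{\eta(t'-t)}+\sqrt{V(t)}+\sqrt{V(t')}\Big)^2 .
\]
Also $\sum_jy_j^2d_j\le2V(t)$. Separating the indices with $d_j\le2\eta$ gives $\sum_jd_j^3\le4\eta^2(t'-t)+8V(t')$. Now \eqref{gain1} follows from $(v_1+v_2)^2\le(1+\kappa)v_1^2+(1+1/\kappa)v_2^2$.
\end{proof}

\begin{theorem}\label{main}
Fix $a,b\ge0$ and define
\[
c_{a,b}=\tfrac23\Big[(b+1)^4\,\one\{a=0\}+(a+1)^4\,\one\{b=0\}\Big].
\]
Let $\eps\to0$ and $N\eps\to\infty$. If $\min(a,b)\ne1$, then
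\begin{equation}\label{mainformula}
\frac{p_*(N)}{p_0(N)}=1+(1+o(1))\left(\frac\eps2+\frac{c_{a,b}}{(N\eps)^4}\right).
\end{equation}
If $\min(a,b)=1$, the same holds with an additional term $o\big((1-\eps)^N\big)$ on the right.
\end{theorem}

\begin{proof}
Note that $\eta\sim\eps$, $\lambda\sim N\eps$ and $e^{-\lambda}\le(1-\eps)^N$. Put $\zeta=\eta+c_{a,b}\lambda^{-4}$. By \eqref{ratio}, it suffices to prove
\begin{equation}\label{target}
\cE\le\eta/2+c_{a,b}\lambda^{-4}+o(\zeta),
\end{equation}
with an additional $o(e^{-\lambda})$ if $a=1$ or $b=1$, and to construct a family that satisfies the reverse of \eqref{target}. Steps 1--4 prove the upper bound, for which we may assume $\cE\ge0$. Steps 5 and 6 give the construction.

\medskip\noindent\emph{Step 1: the interior.}
Let $h$, $T$ and $T'$ minimize $V$ on $[\lambda/3,2\lambda/3]$, $[\sqrt\lambda,2\sqrt\lambda]$ and $[\lambda-2\sqrt\lambda,\lambda-\sqrt\lambda]$, respectively. Define the total loss $D=\int_0^\lambda w\,\phi(V)\,ds$. On each of the three intervals, $w$ varies by a bounded factor. Hence
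\begin{equation}\label{points}
\int_0^\lambda w\bar V\,ds\le CD,\qquad \bar V(h)\le CD,\qquad w(T)\bar V(T)+w(h)\bar V(h)\le C\lambda^{-1/2}D .
\end{equation}
By Lemma \ref{pointwise}, each of $\cE_M$, $\int_0^h\one_Gw\beta$ and $\int_T^h\one_Gw\alpha$ is at most $o(\eta+D)$.

For every $y>0$, the set $\{s\in[T,h]:w(s)\ge y\}$ is an interval or is empty. Apply \eqref{gain1} to it and integrate over $y$. This gives
\[
\int_T^h\one_Gw\gamma\le\left(\tfrac12+\kappa+8\eta\right)\eta\int_T^hw
+\frac C\kappa\Big(w(T)\bar V(T)+w(h)\bar V(h)+\int_T^h|w'|\bar V\Big).
\]
On $[T,h]$ we have $|w'|\le C\lambda^{-1/2}w$. With $\kappa=\lambda^{-1/4}$, the right side is at most $\frac\eta2\int_0^hw+o(\eta+D)$. Using \eqref{Zupper} and adding the reflected estimates, we obtain
\begin{equation}\label{interior}
\cE\le\frac\eta2-D+(1+o(1))(H+H')+o(\eta+D),\qquad H=\int_0^T\one_Gw\,(\gamma+Ca\alpha)\,ds,
\end{equation}
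where $H'$ is the reflection of $H$.

Both $H$ and $H'$ are $O(\lambda^{-1/2})$, since $\gamma$ and $\alpha$ are bounded. Thus $\cE\ge0$ forces $D=o(1)$. By \eqref{points}, we then have $V(h)=\bar V(h)$, and monotonicity gives
\begin{equation}\label{small}
A(T)+B(T')\le V(h)\le CD=o(1).
\end{equation}

\medskip\noindent\emph{Step 2: an end with $a\ge1$.}
On $[0,T]$, the weight $w(s)$ is within a constant factor of $s^a\lambda^{-a-1}$. Put $\Lambda=\|L(T)\|$. By \eqref{norms} and \eqref{small}, $\Lambda^2\le C\sqrt\lambda\,(\eta+D)$. We have $\int_0^T\one_Gs^a\gamma\,ds=a\int_0^Tt^{a-1}\Gamma[t,T]\,dt$, so \eqref{gain2} and \eqref{norms} yield
\[
H\le C\lambda^{-a-1}\int_0^Tt^{a-1}\Big(\Lambda^2+\Lambda\sqrt{\bar V(t)}\Big)dt .
\]
The term with $\Lambda^2$ is $O((\eta+D)/\lambda)$. Let $t_0=0$ if $a\ge2$, and $t_0=e^{-\lambda}$ if $a=1$. In both cases, $\lambda^{-a-1}\int_{t_0}^Tt^{a-2}\,dt\le C/\lambda$. By the Cauchy--Schwarz inequality and \eqref{points},
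\[
\lambda^{-a-1}\Lambda\int_{t_0}^Tt^{a-1}\sqrt{\bar V}\,dt\le C\Lambda\sqrt{D/\lambda}\le C\lambda^{-1/4}(\eta+D).
\]
For $a=1$, the remaining interval $[0,t_0]$ contributes $O(\lambda^{-2}\Lambda e^{-\lambda})$. Thus $H=o(\eta+D)$ if $a\ge2$, and $H=o(\eta+D+e^{-\lambda})$ if $a=1$.

\medskip\noindent\emph{Step 3: an end with $a=0$.}
Now $w=(1+o(1))c$ on $[0,T]$, where $c=(b+1)/\lambda$. Put $D_1=\int_0^Tw\,\phi(V)\,ds$ and $\ell=\sqrt{A(T)}$. We claim that, for each fixed $\theta\in(0,1)$,
\begin{equation}\label{end}
H\le\theta\left(D_1+\tfrac12\ell^2\right)+\tfrac23\theta^{-5}c^4+o(\eta+D+c^4).
\end{equation}
If $G$ misses $[0,T]$, then $H=0$. Otherwise, let $t_1$ be the first point of $G$, and put $m=\sqrt{B(t_1)}\le\sqrt K$. On $[t_1,T]$,
\[
(x_j)_+\le\eta+\tilde L_j+\tilde R_j\le m+o(1),
\]
so $g(x_j)\le(1+3m+o(1))(\eta+\tilde L_j+\tilde R_j)$. Write $L_j=\tilde L_j+\min(L_j,\eta)$. With integrals over $[t_1,T]$, we have
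\begin{gather*}
\sum_j\int(\eta+\tilde L_j)\,dL_j\le\eta T+\tfrac12\ell^2,\qquad
\sum_j\int\tilde R_j\,d\tilde L_j\le m\ell,\\
\sum_j\int\tilde R_j\,d\min(L_j,\eta)\le\sqrt{\eta TB(T)}+\eta T .
\end{gather*}
The last bound uses integration by parts and $\sum_j|\tilde R_j'|\le1$. Since $B(T)\le B(t_1)\le K$, we have $B(T)\le\bar V(T)$, and \eqref{points} gives $cB(T)=o(D)$. Also $c\eta T=o(\eta)$ and $c\ell^2=o(D)$. Hence
\begin{equation}\label{Hml}
H\le(1+3m+o(1))\,cm\ell+o(\eta+D).
\end{equation}

The function $\sqrt B$ is nonincreasing. It is also $1$-Lipschitz, again because $\sum_j|\tilde R_j'|\le1$. Thus $V(s)\ge B(t_1+s)\ge(m-s)^2$ for $0\le s\le m$, and in particular $cm^3\le CD_1$.

If $m>\lambda^{-1/2}$, it follows that $c^2m^2\le C\lambda^{-1/2}D$. Together with $\ell^2\le CD$, this gives $cm\ell=o(D)$, and \eqref{end} holds. If $m\le\lambda^{-1/2}$, then $D_1\ge(1-o(1))cm^3/6$. In this case \eqref{end} follows from \eqref{Hml} and
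\begin{equation}\label{optimum}
\max_{m,\ell\ge0}\Big[cm\ell-\theta\Big(\frac{\ell^2}2+\frac{cm^3}6\Big)\Big]=\frac23\theta^{-5}c^4 .
\end{equation}

\medskip\noindent\emph{Step 4: the upper bound.}
Let $D_1=\int_0^Tw\phi(V)$ and $D_1'=\int_{T'}^\lambda w\phi(V)$. On $[T,T']$ we have $V\ge A(T)+B(T')$, and $w$ has mass $1-o(1)$ there. By \eqref{small},
\[
D_1+D_1'+\tfrac12A(T)+\tfrac12B(T')\le(1+o(1))D .
\]
Insert Steps 2 and 3 and their reflections into \eqref{interior}. The terms involving the loss add up to at most $-(1-\theta-o(1))D\le0$. Since $\theta<1$ was arbitrary, \eqref{target} follows.

\medskip\noindent\emph{Step 5: a nearly extremal family.}
Take $h=\lambda/2$. If $a=0$, introduce one \emph{exceptional} sample with
\[
L_j(s)=\min(s,\ell),\qquad R_j(s)=(m-s)_+,\qquad m=2c,\quad \ell=2c^2,\quad c=\frac{b+1}\lambda .
\]
These values of $m$ and $\ell$ attain \eqref{optimum} for $\theta=1$. If $b=0$, introduce the reflected exceptional sample.

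By \eqref{sums}, the measures $dL_j$ of the other $N'\ge N-2$ samples must add up to Lebesgue measure on an interval $I_L$. Their measures $|dR_j|$ must do the same on an interval $I_R$. Each of these intervals is $[0,\lambda]$ with a length $O(1/\lambda)$ removed at the ends. Cut each into $N'$ equal blocks, whose lengths are $\eta(1+O(1/\lambda))$. There is a positive integer $n=O(1+1/(\lambda\eta))$ such that block $j$ of $I_L$ precedes block $j+n$ of $I_R$ whenever $j+n\le N'$. Give the $j$th ordinary sample block $j$ of $I_L$ and block $j+n$ (mod $N'$) of $I_R$.

At any $s$, all but $O(n)$ ordinary samples have $x_j=O(\eta/\lambda)$, and the rest have $x_j=O(\eta)$. Together they contribute $O(\eta/\lambda+\eta^2)=o(\eta)$ to $V$. An exceptional sample has $x_j^2\le(L_j+R_j)^2+\eta^2$, and
\[
\tfrac12\int w\,(L_j+R_j)^2\sim\tfrac12\ell^2+\tfrac16cm^3=\tfrac{10}3c^4 .
\]
Thus
\begin{equation}\label{lowloss}
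\tfrac12\int_0^\lambda wV\le5c_{a,b}\lambda^{-4}+o(\zeta),\qquad V(h)=O(\zeta).
\end{equation}

For an ordinary sample with $j+n\le N'$, the function $x_j$ rises linearly from $o(\eta)$ to $\eta+o(\eta)$ on its block of $I_L$. It falls back linearly on its block of $I_R$. The supremum and the total variation of $w$ are $O(1/\lambda)$, so we may replace $x_j$ on these blocks by $\eta/2$ in the integrals below, with total error $o(\eta)$. The remaining $n$ ordinary samples contribute $O(n\eta^2/\lambda)=o(\eta)$. An exceptional sample contributes $(1+o(1))c\ell(m-\eta)=4c^4+o(\zeta)$. Hence
\begin{equation}\label{lowgain}
\int_0^hw\,\langle L',x\rangle+\int_h^\lambda w\,\langle -R',x\rangle=\frac\eta2+6c_{a,b}\lambda^{-4}+o(\zeta).
\end{equation}
The same integrals with absolute values are $O(\zeta)$.

\medskip\noindent\emph{Step 6: the risk of this family.}
Here $\max_j|x_j|=o(1)$. A list without repetition therefore satisfies
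\[
\prod_{j\notin S}(1-x_j)\ge\exp\Big(\sum_{j\in S}x_j-(\tfrac12+o(1))V\Big)\ge1+\sum_{j\in S}x_j-(\tfrac12+o(1))V .
\]
Taking expectations gives $Z_k-1\ge\langle L',x\rangle-(\frac12+o(1))V-C\rho$ on $(0,h)$, where
\[
\rho=\frac{a|\langle L,x\rangle|}{s}+\frac{|\langle R,x\rangle|}{\lambda}
+\frac{a\max_jL_j}{s}+\frac{\langle L',R\rangle}{\lambda}+\frac{\|R\|^2}{\lambda^2}.
\]
The last three terms bound the probability of a repetition, up to a constant.

By \eqref{norms}, the second and fifth terms are $O(\lambda^{-1/2}(\eta+V))$. The fourth is at most $(\eta+\langle L',x\rangle)/\lambda$. The first and third occur only if $a\ge1$. In that case $L_j\le2\eta$ and $V=O(\zeta)$ on $[0,h]$, so they are $O(\zeta(s^{-1/2}+s^{-1}))$. Since $w\le Cs^a\lambda^{-a-1}$, we conclude that $\int_0^hw\rho=o(\zeta)$.

The same estimates at $s=h$ give $Z_{ik}\ge1-O(\zeta)$. Thus $\cE_M$ and the terms with $k<b$, which carry a factor $O(1/\lambda)$, are at least $-o(\zeta)$. Adding the reflected estimates and subtracting \eqref{lowloss} from \eqref{lowgain}, we find $\cE\ge\eta/2+c_{a,b}\lambda^{-4}-o(\zeta)$.
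\end{proof}

\section{Minimum Sample Size}

From \eqref{wilks}, $p_0(N)-p_0(N+1)=\eps\binom Nr\eps^r(1-\eps)^{N-r}$. In the limit of Section 4, the last term of \eqref{wilks} dominates, so
\begin{equation}\label{step}
\ln\frac{p_0(N)}{p_0(N+1)}=(1+o(1))\,\eps .
\end{equation}
The term $\eps/2$ in \eqref{mainformula} is thus worth half a sample. The following theorem shows when this is the whole cost.

\begin{theorem}\label{size}
Fix $a,b\ge0$.
\begin{enumerate}
\item[(i)] If $\min(a,b)\ge2$, then $N_*\le N_0+1$ for all sufficiently small $\eps$ and $\delta$.
\item[(ii)] If $\min(a,b)=1$, then $N_*\le N_0+1+\delta/\eps$ for all sufficiently small $\eps$ and $\delta$.
\item[(iii)] If $\min(a,b)=0$, then, as $\eps,\delta\to0$,
\[
N_*-N_0=(1+o(1))\frac{c_{a,b}}{\eps\ln^4(1/\delta)}+O(1).
\]
For the full range, $c_{0,0}=4/3$.
\item[(iv)] If $\min(a,b)\le1$, then $\liminf_{\eps\to0}\eps(N_*-N_0)>0$ for every fixed $\delta\in(0,1)$.
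\end{enumerate}
\end{theorem}

\begin{proof}
As $\eps,\delta\to0$, formula \eqref{wilks} gives $N_0\eps\sim\ln(1/\delta)$. Hence Theorem \ref{main} and \eqref{step} apply uniformly for $N\ge N_0-1$. Part (i) follows at once.

For (ii), take $k=1+\lfloor\delta/\eps\rfloor$. Since $(1-\eps)^{N_0}\le\delta$ and $k\eps\ge\max(\eps,\delta)$,
\[
\ln\frac{p_*(N_0+k)}{\delta}\le-(1-o(1))k\eps+(\tfrac12+o(1))\eps+o(\delta)<0 .
\]

For (iii), minimality of $N_0$ gives $\ln(p_0(N_0)/\delta)=O(\eps)$. Thus, uniformly for $0\le k\le1/\eps$,
\[
\ln\frac{p_*(N_0+k)}{\delta}=-(1+o(1))k\eps+(1+o(1))\frac{c_{a,b}}{\ln^4(1/\delta)}+O(\eps).
\]
The first $k$ for which this is nonpositive has the stated size.

For (iv), we may assume $a\le1$ by reflection. Let $\pi_k(y)=e^{-y}y^k/k!$, and define $\lambda_0$ by $\sum_{k\le r}\pi_k(\lambda_0)=\delta$. Then $N_0\eps\to\lambda_0$. If (iv) were false, we would have $N_*\eps\to\lambda_0$ along a sequence. It therefore suffices to construct families with $\lim p>\delta$ when $\eps\to0$ and $\lambda\to\lambda_0$.

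Give one sample $L_1(s)=\min(s,\ell)$ and $R_1(s)=R(s)$, where the scalar function $R$ is small, nonincreasing, $1$-Lipschitz and zero beyond $\lambda_0/2$. Let the other samples share the rest of \eqref{sums} equally. Their counts to the left and right of the window converge to independent Poisson variables, with means $s-L_1(s)$ and $\lambda_0-s-R(s)$.

Put $f(x,y)=\pi_a(x)\sum_{k\le b}\pi_k(y)$, and use Lemma \ref{formula} with $h=\lambda$. For $s<\ell$, the summed integrand tends to $f(0,\lambda_0-s-R)$. For $s>\ell$, the identity $\pi_{k-1}=\pi_k+\pi_k'$ shows that it tends to
\[
\big[(1+\ell\partial_x+R\partial_y)f\big](s-\ell,\ \lambda_0-s-R).
\]
The limit of the first term in the lemma differs from its i.i.d.\ value by $O(\ell^2)$. Bounded convergence and Taylor's formula now give
\begin{align*}
\lim p-\delta={}&\int_0^\ell\big[f(0,\lambda_0-s-R)-f(s,\lambda_0-s)\big]\,ds+O(\ell^2)\\
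&-\int_\ell^{\lambda_0}\!\!\int_0^1v\,\big[(\ell\partial_x+R\partial_y)^2f\big](s-v\ell,\ \lambda_0-s-vR)\,dv\,ds .
\end{align*}
The constants here may depend on $\lambda_0$. Let $t>0$ be small.

If $a=0$, take $\ell=t^{3/2}$ and $R(s)=(t-s)_+$. The first integral is $(\pi_b(\lambda_0)+o(1))t^{5/2}$, and the other terms are $O(t^3)$.

If $a=1$, take $\ell=t^2$ and $R(s)=t^2\big(1/\max(s,t)-2/\lambda_0\big)_+$. The first integral is $O(t^4)$. At the arguments occurring in the double integral,
\[
f_{xx}=O(1),\qquad f_{xy}=-\pi_b(\lambda_0)+O(s+t),\qquad f_{yy}\le s\big(\pi_b(\lambda_0)+O(s+t)\big).
\]
Since $sR\le\ell$ and $tR\le\ell$, we obtain
\[
\lim p-\delta\ge\pi_b(\lambda_0)\int_\ell^{\lambda_0}\left(\ell R-\tfrac12sR^2\right)ds-O(t^4)
\ge\tfrac12\pi_b(\lambda_0)\,t^4\ln(1/t)-O(t^4).
\]
In both cases, $\lim p>\delta$ for small $t$.
\end{proof}

\begin{remark}
The additional sample in (i) cannot be omitted: if $\delta=p_0(N)$, then $N_*>N_0=N$ by Theorem \ref{failure}. By (i) and (iv), for fixed small $\delta$ the cost of stratification stays bounded as $\eps\to0$ if and only if at least two values are discarded at each end. The number two enters through Step 2 of the proof of Theorem \ref{main}, where $\int_0^1t^{a-2}\,dt$ is finite exactly when $a\ge2$.
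\end{remark}

\begin{remark}
The upper bounds are asymptotic, with $a$ and $b$ fixed, and we have not computed how small $\eps$ and $\delta$ must be. In particular, Remark \ref{example} shows that $93$ samples are too few for the full range at $\eps=\delta=0.05$, but we do not prove that $94$ are enough. For $\min(a,b)=1$ and fixed small $\delta$, parts (ii) and (iv) show that the cost has order $1/\eps$, but they leave its exact dependence on $\delta$ open.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bretagnolle} J. Bretagnolle, ``Statistique de Kolmogorov--Smirnov pour un \'echantillon non \'equir\'eparti,'' \emph{Colloques Internationaux du CNRS}, vol. 307, pp. 39--44, 1981.

\bibitem{CZ} X. Chen and K. Zhou, ``Order statistics and probabilistic robust control,'' \emph{Systems and Control Letters}, vol. 35, pp. 175--182, 1998; arXiv:0805.1569.

\bibitem{EH} J. H. J. Einmahl and Y. He, ``Tighter confidence intervals for quantiles of heterogeneous data,'' arXiv:2601.17302, 2026.

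\bibitem{Hoeffding} W. Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Annals of Mathematical Statistics}, vol. 27, pp. 713--721, 1956.

\bibitem{KT} P. Khargonekar and A. Tikku, ``Randomized algorithms for robust control analysis and synthesis have polynomial complexity,'' \emph{Proceedings of the 35th IEEE Conference on Decision and Control}, pp. 3470--3475, 1996.

\bibitem{Lyapunov} A. A. Lyapunov, ``Sur les fonctions-vecteurs compl\`etement additives,'' \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, vol. 4, pp. 465--478, 1940.

\bibitem{PK} M. Paul and A. K. Kuchibhotla, ``On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more,'' arXiv:2604.15229, 2026.

\bibitem{Porter} N. W. Porter, ``Wilks' formula applied to computational tools: a practical discussion and verification,'' \emph{Annals of Nuclear Energy}, vol. 133, 2019.

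\bibitem{Ruschendorf} L. R\"uschendorf, ``On the distributional transform, Sklar's theorem, and the empirical copula process,'' \emph{Journal of Statistical Planning and Inference}, vol. 139, pp. 3921--3927, 2009.

\bibitem{ST} H. Scheff\'e and J. W. Tukey, ``Non-parametric estimation. I. Validation of order statistics,'' \emph{Annals of Mathematical Statistics}, vol. 16, pp. 187--192, 1945.

\bibitem{Sen} P. K. Sen, ``A note on order statistics for heterogeneous distributions,'' \emph{Annals of Mathematical Statistics}, vol. 41, pp. 2137--2139, 1970.

\bibitem{TBD} R. Tempo, E. W. Bai and F. Dabbene, ``Probabilistic robustness analysis: explicit bounds for the minimum number of samples,'' \emph{Systems and Control Letters}, vol. 30, pp. 237--242, 1997.

\bibitem{Wilks} S. S. Wilks, ``Determination of sample sizes for setting tolerance limits,'' \emph{Annals of Mathematical Statistics}, vol. 12, pp. 91--96, 1941.

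\end{thebibliography}

\end{document}
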